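\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Og}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf Worst-Case Exploration in Robust Learning Model Predictive Control:\\ Polynomial with Two States, Exponential with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
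We bound the number of iterations that the Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli needs to become feasible at one prescribed state, when reachable sets are exact and initial conditions are chosen optimally. Suppose that the state can be robustly steered to the goal in $T$ steps, the prediction horizon is $N<T$, and the disturbance polytope has $v\geq2$ vertices.
First, we show that $2v^{T-N}$ iterations always suffice, and that $1+vT^2/(2N)$ suffice for systems with two states.
Afterwards, for every $\eta\in(0,1)$ and $T\geq5$, we construct a system with three states on which the LMPC, with its original stage cost, needs $v^{(1-\eta)T-N-4}$ iterations.
Finally, we consider $n\geq3$ states in the unit box, and targets that remain steerable under displacements of size $\eps$ within the box. For the same cost, fixed $n$, $v$, $N$, and $T$ of order $\log^2(1/\eps)$, the worst-case number of iterations is $\eps^{-(n-2)/2}$ up to logarithmic factors.
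\end{abstract}

\section{Introduction}
Data from earlier executions of a task can enlarge the region in which a Model Predictive Controller (MPC) is feasible. This is especially attractive for uncertain systems. A min-max MPC with horizon $N$ optimizes over $v^N$ scenarios, where $v$ is the number of vertices of the disturbance set~\cite{scokaert}, so a long horizon is rarely affordable. Learning MPC (LMPC) keeps the horizon short and repeats three steps: \emph{i}) select a feasible \textit{initial condition}, \emph{ii}) run the \textit{closed-loop system}, and \emph{iii}) add the states that it can reach to a convex \textit{safe set}, which is the next terminal constraint. In this work, we ask how many such iterations are needed to replace a long horizon.

Domain enlargement has been studied in~\cite{RB,RZB,ABC}. The authors in~\cite{RB} proved that the domain of the LMPC never shrinks, and they explored the state space along a user-defined ray. In~\cite{RZB} the same property is obtained with safe sets built from predicted tubes. The authors in~\cite{ABC} moved the initial condition towards a prescribed target, following the reverse curricula used in reinforcement learning~\cite{florensa,barc}. In these works the guarantee on the LMPC domain is monotonicity. We are not aware of published bounds on the number of iterations needed to reach a target.

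Quantitative results are available for related problems. The convergence of full backward reachable sets is analyzed in~\cite{liu}. Approximating an entire convex body in $\R^n$ within $\eps$ takes order $\eps^{-(n-1)/2}$ points in the worst case~\cite{dudley,BI,arya}. Iteration bounds for dual dynamic programming are given in~\cite{lan,zhang,leclere}, including lower bounds in~\cite{zhang}. These concern cutting-plane models of value functions. None of these results settles our question, as one state may be much easier to certify than a whole set. Indeed, without disturbances, a state that is $T$ steps from the goal is reached in $\lceil T/N\rceil$ iterations in every dimension.

In this work we show that disturbances change this picture, and that the change occurs between two and three states. For a target that can be robustly steered to the goal in $T$ steps, we prove that:
\emph{i}) with two states, $1+vT^2/(2N)$ iterations suffice (Theorem~\ref{th:plane});
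\emph{ii}) with three states and $v\geq2$, $v^{(1-\eta)T-N-4}$ iterations may be necessary, for any $\eta\in(0,1)$ (Theorem~\ref{th:three});
\emph{iii}) with $n\geq3$ states in a box, a margin $\eps$ relative to the box, fixed $n,v,N$ and $T$ of order $\log^2(1/\eps)$, the worst case is $\eps^{-(n-2)/2}$ up to logarithmic factors (Theorems~\ref{th:margin} and~\ref{th:exponent}); and
\emph{iv}) if the dimension may grow, the worst case is exactly $1+\sum_{1\leq i<T/N}v^{T-iN}$ (Theorems~\ref{th:plane} and~\ref{th:exact}).

The lower bounds hold for every rule that selects the initial conditions. Those in \emph{ii}) and \emph{iii}) use the stage cost of the exploration experiment in~\cite{RB} and an input polygon that depends on $T$ or $\eps$. The one in \emph{iv}) holds for any cost and policy. The upper bounds show that good initial conditions exist; we do not claim that they are cheap to compute. By \emph{ii}), the number of iterations times the $v^N$ scenarios of the controller can be nearly as large as the $v^T$ scenarios that a short horizon was meant to avoid.

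\section{Problem Definition}\label{sec:problem}
The plant is
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad w\in\W,
\end{equation}
with constraints $x\in\X\subset\R^n$ and $u\in\U$. The sets $\X$, $\U$, $\W$ and the goal set $\Og\subseteq\X$ are polytopes containing the origin, and $\W$ has $v$ vertices. Sums of sets are Minkowski sums.

\begin{assumption}\label{ass:O}
There is a gain $K$ such that $(A+BK)\Og+\W\subseteq\Og$ and $K\Og\subseteq\U$.
\end{assumption}

For $\C\subseteq\X$, let
\begin{equation*}
\Pre(\C)=\{x\in\X \mid \exists u\in\U,\ Ax+Bu+\W\subseteq\C\}.
\end{equation*}
This map is monotone and preserves convexity. We call $\C$ \textit{invariant} if $\C\subseteq\Pre(\C)$, that is, if it is robust control invariant. The set $\K_T=\Pre^T(\Og)$ collects the states that can be robustly steered to $\Og$ in $T$ steps.

We now recall the scheme of~\cite{RB}. Let $\CS^0=\Og$. At iteration $j\geq1$ the domain of the controller, which is the feasible set of its $N$-step problem, is
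\begin{equation}\label{eq:F}
\F^j=\Pre^N(\CS^{j-1}).
\end{equation}
One selects $x_0^j\in\F^j$ and a policy $\pi^j:\F^j\to\U$. The policy is \textit{admissible} if $Ax+B\pi^j(x)+\W\subseteq\F^j$ for all $x\in\F^j$. Let $\mathcal{R}_t^j$ be the set of all states that the closed-loop system can reach from $x_0^j$ in $t$ steps. The safe set is updated as
\begin{equation}\label{eq:CS}
\CS^j=\conv\Big(\CS^{j-1}\cup\textstyle\bigcup_{t\geq0}\mathcal{R}_t^j\Big).
\end{equation}
By induction $\CS^j$ is invariant, being the convex hull of two invariant sets.

The \textit{LMPC policy} is the following admissible policy. Let $|\cdot|_S$ be the $1$-norm distance to a set $S$, and let
\begin{equation}\label{eq:h}
h(x,u)=|x|_\Og+|u|_{K\Og}.
\end{equation}
The terminal cost $Q^{j-1}$ is the convex envelope of the worst-case costs-to-go of the earlier policies over their reachable sets and $\Og$, with $Q^0=0$ on $\Og$. Set $V_0=Q^{j-1}$ and
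\begin{equation}\label{eq:V}
V_{t+1}(x)=\min_{u\in\U}\big[h(x,u)+\max_{w\in\W}V_t(Ax+Bu+w)\big]
\end{equation}
on $\X$, with $V_{t+1}=+\infty$ outside $\X$. Then $\pi^j(x)$ is any minimizer in the definition of $V_N(x)$. As in~\cite{RB}, we take these minima to be attained. We use only that $Q^{j-1}$ is convex, is finite exactly on $\CS^{j-1}$, vanishes on $\Og$, and is at least $|x|_\Og$. The last property holds because every cost-to-go includes its first stage cost and $|x|_\Og$ is convex.

The quantity of interest is the \textit{exploration time} of a target $x^\star$,
\begin{equation*}
E_N(x^\star)=\min\{j\geq1 \mid x^\star\in\F^j\},
\end{equation*}
where the minimum also runs over all feasible choices of $x_0^1,x_0^2,\ldots$. A lower bound on $E_N$ therefore applies to the ray rule of~\cite{RB} and to any replacement for it.

Finally, we define a margin. With $\mathbb{B}=[-1,1]^n$, let $\Pre_\eps(\C)$ be the set of $x\in\X$ for which some $u\in\U$ gives
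\begin{equation}\label{eq:margin}
\begin{gathered}
Ax+Bu+\W\subseteq\X,\\
(Ax+Bu+\W+\eps\mathbb{B})\cap\X\subseteq\C,
\end{gathered}
\end{equation}
and let $\K_T^\eps=\Pre_\eps^T(\Og)\subseteq\K_T$. These states reach the goal even if, after every step, the state is displaced by up to $\eps$ within $\X$. Every state that is steerable in $T$ steps against the disturbance set $\W+\eps\mathbb{B}$ belongs to $\K_T^\eps$. Throughout, $C_n$ denotes constants that depend only on $n$.

\section{Exploration Strategies}
In this section we bound the exploration time from above. First, we reduce the choice of initial conditions to the construction of small sets of states, called layers. Afterwards, we build layers without and with a margin.

\subsection{Layers}
Finite sets $S_0,\ldots,S_T$ are \textit{layers} for $x^\star$ if $S_0=\{x^\star\}$, $S_T\subseteq\Og$ and $S_t\subseteq\Pre(\conv S_{t+1})$ for all $t<T$.

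\begin{proposition}\label{prop:layers}
If $S_0,\ldots,S_T$ are layers for $x^\star$, then for any admissible policies
\begin{equation*}
E_N(x^\star)\leq1+\textstyle\sum_{1\leq i<T/N}|S_{T-iN}|.
\end{equation*}
\end{proposition}
\begin{proof}
By convexity, $\conv S_t\subseteq\Pre(\conv S_{t+1})$. Hence every point of $S_t$ is a feasible initial condition once the safe set contains $S_{t+N}$. Each initial condition joins the safe set, so we may use in turn the points of $S_{T-N},S_{T-2N},\ldots$, as long as the index is positive. At the end the safe set $\CS$ contains $S_t$ for some $t\leq N$. By invariance, $x^\star\in\Pre^t(\CS)\subseteq\Pre^N(\CS)$.
\end{proof}

\begin{theorem}\label{th:plane}
Let Assumption~\ref{ass:O} hold and $x^\star\in\K_T$. For any admissible policies,
\begin{equation}\label{eq:tree}
E_N(x^\star)\leq1+\textstyle\sum_{1\leq i<T/N}v^{T-iN}.
\end{equation}
If $n\leq2$, then also $E_N(x^\star)\leq1+vT^2/(2N)$.
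\end{theorem}
\begin{proof}
Given $S_t\subseteq\K_{T-t}$, choose for each $x\in S_t$ an input with $Ax+Bu+\W\subseteq\K_{T-t-1}$, and let $Y$ be the set of the points $Ax+Bu$. Let $S_{t+1}$ be the vertex set of $\conv(Y)+\W$. These sets are layers and $|S_{t+1}|\leq v|S_t|$, which gives~\eqref{eq:tree}. In the plane, a Minkowski sum has at most as many vertices as its two summands together. Thus $|S_t|\leq vt$ for $t\geq1$, and we conclude from $\sum_{1\leq i<T/N}(T-iN)\leq T^2/(2N)$.
\end{proof}

The bound~\eqref{eq:tree} equals $\lceil T/N\rceil$ for $v=1$. It is at most $2v^{T-N}$ for $v\geq2$ and $T>N$.

\subsection{Targets with a Margin}
With a margin, the layers can be pruned. A point of $Y$ needs more than one successor only if it lies on a silhouette of $\conv(Y)$, and silhouettes are cheaper to approximate than whole boundaries. Following~\cite{kernel}, we call $Y'\subseteq Y$ an \textit{$\eps$-kernel} of $Y$, here with absolute error, if
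\begin{equation*}
\max_{y\in Y'}a^\top y\geq\max_{y\in Y}a^\top y-\eps\|a\|_2\qquad\forall a\in\R^n.
\end{equation*}
The next proof refines the classical packing argument of~\cite{dudley,BI}, in which normal vectors are added to boundary points.

\begin{proposition}\label{prop:kernel}
Let $n\geq2$, $0<\eps\leq1/2$, and let $Y\subset\R^n$ be nonempty and compact with diameter at most $D=2\sqrt n$. Suppose that there is a unit vector $e$ such that every $y\in Y$ maximizes $\nu^\top(\cdot)$ over $Y$ for some unit vector $\nu\perp e$. Then $Y$ has an $\eps$-kernel with at most $C_n\eps^{-(n-2)/2}\log(1/\eps)$ points.
\end{proposition}
\begin{proof}
Select unit vectors $a_i$ and maximizers $y_i$ of $a_i^\top(\cdot)$ over $Y$ as follows. The vector $a_1$ is arbitrary. As long as $\{y_1,\ldots,y_{i-1}\}$ is not an $\eps$-kernel, let $a_i$ violate the kernel inequality. Then, for $j<i$,
\begin{equation}\label{eq:greedy}
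a_i^\top(y_i-y_j)>\eps,\qquad a_j^\top(y_j-y_i)\geq0.
\end{equation}
Let $\nu_i\perp e$ be the unit vector that the hypothesis gives for $y_i$.

We divide the indices into classes and define $q_i(t)$ for $t\in[0,1]$. One class has $|a_i^\top e|\leq\eps/(8D)$, and there we set $q_i(t)=(1+t)a_i$. The other indices are classified by the sign of $a_i^\top e$ and by the number $\phi\in\{1,\frac12,\frac14,\ldots\}$ with $\phi/2<|a_i^\top e|\leq\phi$. There we set
\begin{equation*}
q_i(t)=\frac{\phi}{|a_i^\top e|}\,a_i+t\nu_i.
\end{equation*}
There are at most $C_n\log(1/\eps)$ classes.

Take $i\neq j$ in one class and $t,t'\in[0,1]$. Put $\Delta y=y_i-y_j$ and $\Delta q=q_i(t)-q_j(t')$. By~\eqref{eq:greedy} and the choice of $\nu_i,\nu_j$, we have $\Delta q^\top\Delta y\geq\eps$. Moreover, $|\Delta q^\top e|\leq\eps/(2D)$ in the first class and $\Delta q^\top e=0$ in the others. If $\Pi$ is the orthogonal projection onto $e^\perp$, it follows that
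\begin{equation*}
\|\Pi(\Delta y+\Delta q)\|_2^2\geq4(\Pi\Delta q)^\top(\Pi\Delta y)\geq2\eps.
\end{equation*}
Thus the segments $\{\Pi(y_i+q_i(t))\mid t\in[0,1]\}$ of one class have disjoint $\sqrt\eps/2$-neighborhoods in $e^\perp$. Each segment has length at least $1/2$, so its neighborhood has $(n-1)$-dimensional volume at least $\eps^{(n-2)/2}/C_n$. All segments lie within distance $D+3$ of $\Pi y_1$. Hence a class has at most $C_n\eps^{-(n-2)/2}$ indices, and the selection stops within the stated number of steps.
\end{proof}

Notice that a set contained in a hyperplane satisfies the hypothesis on $e$, with $\nu$ normal to the hyperplane.

\begin{theorem}\label{th:margin}
Let Assumption~\ref{ass:O} hold, $n\geq2$ and $0<\eps\leq1/2$. Let $\X\subseteq\mathbb{B}$ have $f$ faces, counting all dimensions, and let $x^\star\in\K_T^\eps$. For any admissible policies,
\begin{equation*}
E_N(x^\star)\leq1+C_n(f+v^2)\frac{T^2}{N}\,\eps^{-(n-2)/2}\log\frac1\eps.
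\end{equation*}
\end{theorem}
\begin{proof}
We construct layers $S_t\subseteq\K^\eps_{T-t}$. Given $S_t$, choose for each of its points an input satisfying~\eqref{eq:margin} with $\C=\K^\eps_{T-t-1}$, and let $Y$ be the set of the points $Ax+Bu$. Put $\W^+=\W+\eps\mathbb{B}$ and
\begin{equation*}
Z=(Y+\W^+)\cap\X\subseteq\K^\eps_{T-t-1}.
\end{equation*}
Call a pair $(y,w)$ \textit{exposed} if $y+w\in\X$ and some linear function has $y$ as its unique maximizer over $Y$ and $w$ as its unique maximizer over $\W^+$. For vertices $w\neq w'$ of $\W^+$, let $Y_{w,w'}$ be the set of $y$ for which both $(y,w)$ and $(y,w')$ are exposed.

Proposition~\ref{prop:kernel} applies to every nonempty $Y_{w,w'}$, with $e$ parallel to $w-w'$. This is clear if $|Y|=1$. Otherwise, let the vectors $a$ and $a'$ expose $(y,w)$ and $(y,w')$. Since $a^\top(w-w')>0>a'^\top(w-w')$, a convex combination $\nu$ of $a$ and $a'$ is orthogonal to $e$. It has $y$ as its unique maximizer over $Y$, so $\nu\neq0$.

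Let $S_{t+1}\subseteq Z$ consist of:
\emph{a}) the points $y+w$ such that $(y,w)$ is the only exposed pair containing $y$;
\emph{b}) for each ordered pair $w\neq w'$, an $\eps$-kernel of $Y_{w,w'}$ translated by $w$; and
\emph{c}) for each face $G$ of $\X$ with $\dim G<n$, an $\eps$-kernel of $Z\cap G$.
Empty sets are skipped. As $\W^+$ has at most $2^nv$ vertices,
\begin{equation}\label{eq:growth}
|S_{t+1}|\leq|S_t|+C_n(f+v^2)\eps^{-(n-2)/2}\log(1/\eps).
\end{equation}

Next, we show that $Y+\W\subseteq\conv S_{t+1}$. Let $a$ have unique maximizers $y$ over $Y$ and $w$ over $\W^+$. Such vectors are dense, so it suffices to find $\xi'\in S_{t+1}$ with
\begin{equation}\label{eq:support}
a^\top\xi'\geq a^\top x\qquad\forall x\in y+\W.
\end{equation}
Let $\xi$ maximize $a^\top(\cdot)$ over $(y+\W^+)\cap\X$.

Suppose that $\xi$ is interior to $\X$. Then $\xi=y+w$, the pair $(y,w)$ is exposed, and $a^\top\xi\geq a^\top x+\eps\|a\|_1$ on $y+\W$. Either \emph{a}) or \emph{b}) provides $\xi'$ with $a^\top\xi'\geq a^\top\xi-\eps\|a\|_2$, and~\eqref{eq:support} follows.

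Otherwise, $\xi$ is in the relative interior of a face $G$ with $\dim G<n$. The normal cone of an intersection of polytopes is the sum of their normal cones. Hence $a=a_1+a_2$, where $\xi$ maximizes $a_1^\top(\cdot)$ over $\X$ and $a_2^\top(\cdot)$ over $y+\W^+$. In particular, $a_1^\top(\cdot)$ is constant on $G$. By \emph{c}) there is $\xi'\in S_{t+1}\cap G$ with $a_2^\top\xi'\geq a_2^\top\xi-\eps\|a_2\|_2$. For $x\in y+\W\subseteq\X$ we obtain
\begin{equation*}
a_1^\top x\leq a_1^\top\xi',\qquad a_2^\top x\leq a_2^\top\xi-\eps\|a_2\|_1\leq a_2^\top\xi',
\end{equation*}
which again gives~\eqref{eq:support}.

Therefore the sets $S_t$ are layers. The claim follows from~\eqref{eq:growth} and Proposition~\ref{prop:layers}.
\end{proof}

\section{A System That Is Hard to Explore}\label{sec:hard}
In this section we construct the system behind the fixed-dimension lower bounds. Two inputs share one budget. The first must cancel the output of a stable filter driven by the disturbance, and the second uses the remainder to recover an unstable mode. Up to discounting, the filter is lossless in the sense of~\cite{willems}. As a result all extreme disturbance sequences are equally harmful, and the scenario tree spreads along a strictly convex surface.

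\subsection{Construction}
Fix integers $m=n-2\geq1$, $v\geq2$, $k\geq1$ and a real number $\mu>1$. Define
\begin{gather*}
\alpha=\frac1v,\quad\beta=1-\alpha,\quad\kappa=\mu^m-\alpha^2,\quad b=\frac{\beta^2\mu^{m-1}}{\kappa},\\
\lambda=\frac{(\kappa+\alpha\beta)^2}{\kappa},\quad c=\frac{\mu-1}{8\mu^m},\quad\rho=\frac{\mu-1}{4\mu},\\
\delta=\frac c2\,\mu^{-mk-1}v^{-2k},\quad\eps_0=\frac{\rho\delta}{2},\quad T_0=\Big\lceil\log_\mu\frac2\delta\Big\rceil.
\end{gather*}
The state is $x=(p,z)$, where $p=(s,r)\in\R^m\times\R$ and $z\in\R$. With $\ell(p)=(\kappa s_m-\alpha\beta r)/(\kappa+\alpha\beta)$, the dynamics are
\begin{equation}\label{eq:hard}
\begin{aligned}
s_1^+&=\alpha s_m+\beta r,\qquad s_i^+=s_{i-1}\quad(2\leq i\leq m),\\
r^+&=u_1-\ell(p)+w_r,\\
z^+&=\mu z+2u_2+w_z.
\end{aligned}
\end{equation}
The $v$ vertices of $\W$ are given by
\begin{equation*}
(w_r,w_z)=\big(\omega,cb(1-\omega^2)\big),\quad\omega=-1+\tfrac{2i}{v-1},
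\end{equation*}
for $i=0,\ldots,v-1$. Thus $0\leq w_z\leq cb(1-w_r^2)$ on $\W$. For $v=2$ the disturbance is a scalar $w_r\in[-1,1]$. Let
\begin{equation*}
g(u_1)=\mu-1+cb-c\lambda u_1^2,
\end{equation*}
and let $\tilde g$ be a piecewise linear interpolant of $g$ with $g-\eps_0\leq\tilde g\leq g$ on $[-1,1]$. The constraints, goal set and target are
\begin{gather*}
\X=[-1,1]^n,\qquad\U=\{u\mid|u_1|\leq1,\ 2|u_2|\leq\tilde g(u_1)\},\\
\Og=[-1,1]^{n-1}\times[-\rho,\rho],\qquad x^\star=(0,\ldots,0,1-\delta).
\end{gather*}

Now we introduce the storage function and the \textit{slack},
\begin{equation*}
P(p)=\sum_{i=1}^m\mu^{i-1}s_i^2+br^2,\qquad\sigma(x)=1-cP(p)-z.
\end{equation*}
Since $\mu b-\beta^2=\alpha^2\beta^2/\kappa$, we have
\begin{equation}\label{eq:lossless}
\begin{aligned}
\mu P(p)-P(s^+,0)&=\mu^ms_m^2+\mu br^2-(\alpha s_m+\beta r)^2\\
&=\lambda\,\ell(p)^2.
\end{aligned}
\end{equation}
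Because $w_r$ takes both values $\pm1$, an input that robustly keeps the state in $\X$ must satisfy
\begin{equation}\label{eq:forced}
u_1=\ell(p).
\end{equation}
For such an input $r^+=w_r$, and~\eqref{eq:lossless} yields
\begin{equation}\label{eq:slack}
\begin{aligned}
\sigma(x^+)=\mu\sigma(x)&-\big[g(\ell(p))+2u_2\big]\\
&+\big[cb(1-w_r^2)-w_z\big].
\end{aligned}
\end{equation}
Both brackets are nonnegative, and the second one vanishes at every vertex of $\W$.

We also need some elementary estimates. We have $\mu b\leq\beta^2/(1-\alpha^2)<1$. Evaluating~\eqref{eq:lossless} at $s_m=1$, $r=-1$ gives $\lambda\leq2\mu^m$. Consequently, on $\X$ and for $|u_1|\leq1$,
\begin{equation}\label{eq:est}
\begin{gathered}
cP(p)\leq cP(1,\ldots,1)\leq\tfrac18,\qquad|\ell(p)|\leq1,\\
\max\{cb,\eps_0\}\leq\tfrac\rho2<\tfrac18,\qquad\tilde g(u_1)\geq\tfrac{\mu-1}2\geq\mu\rho.
\end{gathered}
\end{equation}
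On $\Og$, the feedback $Kx=(\ell(p),-\mu z/2)$ therefore lies in $\U$ and gives $z^+=w_z\in[0,\rho/2]$. Hence Assumption~\ref{ass:O} holds, and in fact $\Og\subseteq\Pre_{\eps_0}(\Og)$.

\begin{proposition}\label{prop:steer}
The target satisfies $x^\star\in\K_{T_0}^{\eps_0}$.
\end{proposition}
\begin{proof}
Use $u=Kx$ on $\Og$. At a state of $\X$ with $z>\rho$ and $\sigma\geq\delta$, such as $x^\star$, use~\eqref{eq:forced} and $2u_2=-\min\{\mu z,\tilde g(u_1)\}$. If the minimum is $\mu z$, the next state is in $\Og$, even after a displacement within $\X$.

Otherwise $z^+>0$, and~\eqref{eq:slack} gives $\sigma(x^+)\geq\mu\sigma(x)-\eps_0>0$. Hence $z^+<1$ and $x^+\in\X$. A displacement within $\X$ changes $z$ by at most $\eps_0$ and, by~\eqref{eq:est}, changes $cP$ by at most $\eps_0/4$. The displaced state $x'$ is thus in $\Og$ or has $z'>\rho$, and $\sigma(x')\geq\mu\sigma(x)-3\eps_0$. As $3\eps_0\leq(\mu-1)\delta/2$,
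\begin{equation*}
\sigma(x')-\delta/2\geq\mu\big(\sigma(x)-\delta/2\big).
\end{equation*}
A trajectory from $x^\star$ that is outside $\Og$ at time $t$ therefore satisfies $1>\sigma\geq\mu^t\delta/2$. This is impossible for $t=T_0$.
\end{proof}

\subsection{Invariant Sets}
Next, we show that a convex invariant set needs many vertices in order to contain the single point $x^\star$.

\begin{proposition}\label{prop:vertices}
Let $S\subseteq\X$ be finite. If $\C=\conv(\Og\cup S)$ is invariant for~\eqref{eq:hard} and $x^\star\in\C$, then $|S|\geq v^{mk}$.
\end{proposition}
\begin{proof}
Apply inputs that robustly keep the state in $\C$, and disturbances that are vertices of $\W$. By~\eqref{eq:slack}, $\sigma(x^+)\leq\mu\sigma(x)$. As $\mu>1$ and $\sigma$ is bounded on $\X$, this implies $\sigma\geq0$ on $\C$.

Start at $x^\star$ and apply the vertices with parameters $\omega_0,\ldots,\omega_{mk}$. The resulting state $\bar x=(\bar p,\bar z)\in\C$ satisfies
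\begin{equation*}
\sigma(\bar x)\leq\mu^{mk+1}\delta=\tfrac c2v^{-2k},\quad
\bar s_i=\beta\sum_{q=0}^{k-1}\alpha^q\omega_{m(k-q)-i}.
\end{equation*}
The coordinates $\bar s_i$ depend on disjoint groups of parameters. Up to a common shift, each is twice a base-$v$ fraction with $k$ arbitrary digits. Hence $\bar s$ ranges over a grid of $v^{mk}$ points with spacing $2v^{-k}$.

Write $\bar x=\sum_i\theta_ix^{(i)}$ as a convex combination of points of $\Og\cup S$. Since $P$ is a quadratic form,
\begin{equation*}
\sigma(\bar x)=\textstyle\sum_i\theta_i\big[\sigma(x^{(i)})+cP(p^{(i)}-\bar p)\big].
\end{equation*}
For some $i$ the bracket is at most $\frac c2v^{-2k}<\frac1{16}$. By~\eqref{eq:est} we have $\sigma\geq5/8$ on $\Og$, so $x^{(i)}\in S$. From $\sigma(x^{(i)})\geq0$ we get $\|s^{(i)}-\bar s\|_\infty<v^{-k}$. A point of $S$ can be this close to at most one grid point, and therefore $|S|\geq v^{mk}$.
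\end{proof}

\subsection{Closed-Loop Behavior}
Proposition~\ref{prop:vertices} does not yet bound the number of iterations, because the update~\eqref{eq:CS} adds reachable sets of every depth at once. The following proposition implies that only the first $N$ steps of an iteration can contribute.

\begin{proposition}\label{prop:trap}
Let $\pi^j$ be an LMPC policy for~\eqref{eq:hard}, and let $\C$ be a convex invariant set with $\Og\subseteq\C\subseteq\X$. Then $Ax+B\pi^j(x)+\W\subseteq\C$ for all $x\in\C\cap\F^j$.
\end{proposition}
\begin{proof}
By~\eqref{eq:forced}, the nominal successor of $x$ is $y(\zeta)=(s^+,0,\zeta)$. The only decision is $\zeta=\mu z+2u_2$, which ranges over a compact interval $J$. The inclusion $y(\zeta)+\W\subseteq\Og$ holds exactly on the nonempty interval $I=[-\rho,\rho-\max_\W w_z]$.

By induction in~\eqref{eq:V}, each $V_t$ is convex, vanishes on $\Og$ and is at least $|\cdot|_\Og$. Thus $\varphi(\zeta)=\max_{w\in\W}V_{N-1}(y(\zeta)+w)$ is convex, vanishes on $I$ and is at least $|\zeta|_I$. Let $\zeta\notin I$ and $\varphi(\zeta)<\infty$. By convexity, moving $\zeta$ towards $I$ by $\tau\leq|\zeta|_I$ lowers $\varphi$ by at least $\tau\varphi(\zeta)/|\zeta|_I\geq\tau$. It changes $u_2$ by $\tau/2$, so it raises the stage cost~\eqref{eq:h} by at most $\tau/2$. Since $V_N(x)<\infty$, the LMPC selects either a point of $I$ or, when $I\cap J=\emptyset$, the point of $J$ nearest to $I$.

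Finally, $\{\zeta\mid y(\zeta)+\W\subseteq\C\}$ is an interval. It contains $I$ because $\Og\subseteq\C$, and it meets $J$ because $\C$ is invariant. Hence it contains the selected point.
\end{proof}

\subsection{Properties}
We now combine the above propositions. The second part of the next theorem concerns schemes that store finitely many states. It covers the predicted tubes of~\cite{RZB}. It also covers the roll-outs of~\cite{RB}, as long as they follow feasible $N$-step plans.

\begin{theorem}\label{th:lower}
Consider system~\eqref{eq:hard} and any horizon $N\geq1$.

\emph{i}) With the LMPC policies, $E_N(x^\star)\geq v^{mk-N}$.

\emph{ii}) Replace~\eqref{eq:CS} by $\CS^j=\conv(\CS^{j-1}\cup D^j)$, where $D^j$ is any finite subset of $\bigcup_{t=0}^N\Pre^t(\CS^{j-1})$. If $x^\star\in\F^j$, then $\sum_{i<j}|D^i|\geq v^{mk-N}-1$, whatever the cost and policies.
\end{theorem}
\begin{proof}
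Let $\C$ be convex and invariant, and let $x\in\Pre^N(\C)$. Take a policy that steers $x$ to $\C$ in $N$ steps, and collect the states that it visits at times $0,\ldots,N-1$ under vertex disturbances. There are fewer than $v^N$ of them. Their convex hull with $\C$ is invariant and contains $x$. We call it an \textit{extension} of $\C$ by $x$.

\emph{i}) Let $x^\star\in\F^j$, and set $x_0^j=x^\star$ and $\C^0=\Og$. Suppose that $\C^{i-1}$ is convex, invariant and contains $\CS^{i-1}$. Then $x_0^i\in\Pre^N(\C^{i-1})$, and we let $\C^i$ be an extension of $\C^{i-1}$ by $x_0^i$. By Proposition~\ref{prop:trap}, the closed-loop system of iteration $i$ never leaves $\C^i$. Hence $\CS^i\subseteq\C^i$ and the induction continues. The set $\C^j$ contains $x^\star$ and is the convex hull of $\Og$ and at most $jv^N$ points. Proposition~\ref{prop:vertices} gives $jv^N\geq v^{mk}$.

\emph{ii}) If an invariant set $\C$ contains $\CS^{i-1}$, then $D^i\subseteq\Pre^N(\C)$. Starting from $\Og$, we may therefore extend by the points of $D^1,\ldots,D^{j-1}$ in this order, and finally by $x^\star$. Proposition~\ref{prop:vertices} gives $(1+\sum_{i<j}|D^i|)v^N\geq v^{mk}$.
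\end{proof}

\section{Results}
In this section we choose $\mu$ and $k$ to match the upper bounds. A large $\mu$ gives the rate in $T$, and $\mu$ close to one gives the exponent in $\eps$. Finally, we show that~\eqref{eq:tree} is attained exactly in higher dimension.

\subsection{Three States}
\begin{theorem}\label{th:three}
Let $v\geq2$, $\eta\in(0,1)$ and $T\geq5$. There are a system with three states and two inputs, satisfying Assumption~\ref{ass:O}, and a target $x^\star\in\K_T$ such that, with the LMPC policies,
\begin{equation*}
E_N(x^\star)\geq v^{(1-\eta)T-N-4}\qquad\forall N\geq1.
\end{equation*}
Only the polygon $\U$ and the target depend on $T$.
\end{theorem}
\begin{proof}
Take $m=1$, $\mu=\max\{33,v^{2/\eta}\}$ and $k=\lfloor(T-3)/(1+\eta)\rfloor\geq1$. Then
\begin{equation*}
\frac2\delta=\frac{32}{\mu-1}\,\mu^{k+2}v^{2k}\leq\mu^{(1+\eta)k+2},
\end{equation*}
so $T_0\leq T$, and $x^\star\in\K_T$ by Proposition~\ref{prop:steer}. Since $k\geq(1-\eta)T-4$, the bound follows from Theorem~\ref{th:lower}.
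\end{proof}

\begin{remark}
The polygon $\U$ has exponentially many edges, but this is not the source of the difficulty. First, the planar bound of Theorem~\ref{th:plane} does not depend on $\U$. Second, the proofs of Section~\ref{sec:hard} also hold for $\tilde g=g$. If two convex quadratic input constraints are allowed, one system therefore serves for all $T$.

Third, $O(T)$ inputs and $O(T)$ linear inequalities are enough. By the folding constructions of~\cite{BN,yarotsky}, the interpolant of $t^2$ on the grid of step $2^{-q}$ in $[0,1]$ is the minimum of $t-\sum_{i=1}^q4^{-i}y_i$ subject to $y_0=t$ and $0\leq y_i\leq2\min\{y_{i-1},1-y_{i-1}\}$. Here $q=O(T)$ suffices. The disjunctive formulation~\cite{balas} of $\U=\conv(\U\cup K\Og)$ lets all auxiliary variables vanish on $K\Og$. We treat them as inputs with zero columns in $B$ and zero rows in $K$. Minimizing over them adds a polyhedral function of $u$ to~\eqref{eq:h}. After they are scaled down, this function has Lipschitz constant below one, and the proof of Proposition~\ref{prop:trap} still applies.
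\end{remark}

\subsection{The Exponent of the Margin}
\begin{theorem}\label{th:exponent}
Let $n\geq3$ and $v\geq2$. There is a constant $C$, depending only on $n$ and $v$, with the following property. For every $0<\eps\leq1/C$ there are a system with $\X=[-1,1]^n$, satisfying Assumption~\ref{ass:O}, and a target $x^\star\in\K_T^\eps$ with $T\leq C\log^2(1/\eps)$ such that, with the LMPC policies,
\begin{equation*}
E_N(x^\star)\geq\frac{v^{-N}\,\eps^{-(n-2)/2}}{C\log^{n-2}(1/\eps)}\qquad\forall N\geq1.
\end{equation*}
\end{theorem}
\begin{proof}
Take $\mu=1+1/k$. Then $c\geq2^{-m}/(8k)$, $\rho\geq1/(8k)$ and $\mu^{mk+1}\leq2\cdot3^m$. Hence $\eps_0\geq\gamma v^{-2k}/k^2$ with $\gamma=6^{-m}/512$. For small $\eps$, let $k$ be the largest positive integer with $\gamma v^{-2k}/k^2\geq\eps$. Then
\begin{equation*}
k\leq\log(1/\eps),\qquad v^{2k}>\frac{\gamma}{v^2(k+1)^2\eps}.
\end{equation*}
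As $\eps\leq\eps_0\leq\delta$, Proposition~\ref{prop:steer} gives $x^\star\in\K^\eps_{T_0}$ with $T_0\leq1+2k\log(2/\eps)$. Theorem~\ref{th:lower} gives $E_N(x^\star)\geq v^{-N}(v^{2k})^{m/2}$, and the claim follows.
\end{proof}

For such $\X$ and $T$, Theorem~\ref{th:margin} gives $E_N(x^\star)=O(\eps^{-(n-2)/2}\log^5(1/\eps))$ for every system and every target in $\K_T^\eps$. For fixed $n$, $v$ and $N$, the exponent $(n-2)/2$ is therefore exact.

\begin{remark}
In system~\eqref{eq:hard} the constraint on $r$ is tight. Its role is to express the mixed constraint $2|u_2|\leq\tilde g(\ell(p))$ through separate state and input constraints, as required in~\cite{RB}. For this reason Theorem~\ref{th:exponent} needs the margin~\eqref{eq:margin}, which is relative to $\X$. We do not claim it for the stronger margin in which $\W$ is replaced by $\W+\eps\mathbb{B}$.
\end{remark}

\subsection{Arbitrary Policies}
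Theorems~\ref{th:three} and~\ref{th:exponent} depend on the stage cost through Proposition~\ref{prop:trap}. If the dimension may grow linearly with $T+N$, no choice of cost or policy helps.

\begin{theorem}\label{th:exact}
Let $v\geq2$ and $T>N\geq1$. There are a system with $2(T+N)+1$ states, satisfying Assumption~\ref{ass:O}, and a target $x^\star\in\K_T$ such that~\eqref{eq:tree} is an equality for all admissible policies.
\end{theorem}
\begin{proof}
Let $H\subset\R^2$ be a polytope with $v$ vertices that contains the origin, and let $h_0\neq h_1$ be two of its vertices. Put $M=T+N$. The state consists of a register $s=(s_1,\ldots,s_M)$ and a scalar $z$, with
\begin{equation*}
s_1^+=w\in H,\qquad s_{i+1}^+=s_i,\qquad z^+=z/2.
\end{equation*}
The input has no effect, and we take $K=0$. Let $\X=H^M\times[-1,1]$ and $\Og=H^M\times[-2^{-T},2^{-T}]$. The target has $s=(h_1,h_0,\ldots,h_0)$ and $z=1$, so it belongs to $\K_T$.

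In iteration $i$, all states from time $N$ on lie in $\CS^{i-1}$. Hence $\CS^{j-1}$ is the convex hull of $\Og$ and of the states reached from $x_0^1,\ldots,x_0^{j-1}$ at times $t<N$ under vertex disturbances.

Let $x^\star\in\F^j$, and consider the depths $d=T-1-(q-1)N$ for $1\leq q<T/N$. They satisfy $N\leq d<T$. The $v^d$ states reached from $x^\star$ at time $d$ under vertex disturbances lie in $\CS^{j-1}$. Each has $z>2^{-T}$, and their registers are distinct vertices of $H^M$. Each of these registers is therefore also the register of a state reached from some $x_0^i$, $i<j$, at some time $t<N$ under vertex disturbances.

In that case, among the first $T$ register entries of $x_0^i$, the last one that differs from $h_0$ has position $d+1-t$. Thus $x_0^i$ determines $d-t$. The depths are $N$ apart, so it determines both $d$ and $t$. Iteration $i$ consequently accounts for one depth only, and for at most $v^{N-1}$ registers. It follows that $j-1\geq\sum_dv^{d-N+1}=\sum_qv^{T-qN}$.
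\end{proof}

\section{Conclusions}
In this paper we quantified the exploration property of the robust LMPC of~\cite{RB}. First, we showed that a prescribed state can be brought into the domain of the controller in a number of iterations that is quadratic in its steering time, provided that the system has two states. Afterwards, we showed that with three states and the original stage cost, the worst case is exponential, at nearly the growth rate of the full scenario tree. Finally, we showed that a margin $\eps$ relative to box constraints gives the exponent $(n-2)/2$ for a fixed horizon. Two questions remain open. One is whether a single polytopic system exhibits the exponential bound for all $T$. The other is how much can be gained in low dimension by combining exact reachable sets with policies that give up performance in order to explore.

\end{document}
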